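# A HAMMING BOUND FOR SUPPORT-LABEL INTERACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parity shows that limiting how many support labels a predictor may combine can be very costly. We ask how costly this limit can be on an arbitrary task. For every exchangeable episode with $n$ supports and sign labels, we prove that the optimal squared risk at interaction order $2k-1$ is at most the conditional entropy of the labels divided by $\log_2\sum_{j\le k}\binom{n+1}{j}$. Perfect codes attain equality. Consequently, reaching risk $\epsilon$ at order $q$ under the hardest prior of entropy $h$ takes $2^{h/(\lceil q/2\rceil\epsilon)}$ supports, up to factors polynomial in $h$. Uniform parity is not the hardest case: at fixed even order, changing its input law squares its support requirement. The same exponent holds with arbitrary bounded label noise. Without a prior, every class of VC dimension $d$ is agnostically learnable to fixed excess risk at order $q\le d/4$ from $q\,2^{O(d/q)}$ supports, which is optimal up to the constant in the exponent. The proofs track the von Neumann entropy of a family of label monomials.

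## 1 INTRODUCTION

A predictor that receives a dataset as input can be classified by how it depends on the labels. Kernel regression is additive in them, while more elaborate inference multiplies several together. Anonymous (2026) formalise this through spaces $\mathcal V_q$, whose members are sums of terms that each see every input and at most $q$ labels. They compute the resulting risks for parity with uniform inputs. At rank $r$, order $q$ becomes useful when the number of support subsets of size at most $q$ reaches $2^r$.

That calculation rests on a special property of parity: two products of labels are either equal or orthogonal. A general task has no such structure. Its label products may be almost parallel, and no small set of labels need determine the query. It is not evident that raising the order from one to a hundred must reduce an exponential support requirement at all.

This leads to our question: *among all tasks with a given amount of uncertainty, which is hardest for a predictor of bounded interaction order?* The answer is governed by the sphere-packing bound of coding theory, even for tasks with no algebraic structure. We make three contributions.

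- **A universal risk bound.** Entropy bounds the risk at every positive order, with optimal constant one. A companion inequality bounds the sum of the risks over orders, and extends to noisy labels through mutual information (Theorems 1–2).
- **The hardest task families.** We determine the exact exponent of the worst-case support requirement, and which risk profiles a given entropy can force (Theorems 4–5).
- **An order–sample trade-off for VC classes.** A single predictor works for all data distributions, with an exponent that is optimal up to a constant at fixed risk (Theorem 6 and Corollary 7).

## 2 Related work

**The two ends of the hierarchy.** Dimension arguments give exponential lower bounds for kernel methods on parity (Kamath et al., 2020; Hsu, 2025). Conversely, under a known input law, Kamath et al. (2020) approximate any class of VC dimension $d$ using $(C/\epsilon)^{O(d)}$ features. At the other end, every function on such a class is a polynomial of degree at most $d$ (Gurvits, 1997; Smolensky, 1997). Information also bounds the risk of unrestricted Bayes prediction (Haussler et al., 1994a; Jeon et al., 2024). We know of no earlier general bound whose exponent improves at the intermediate orders.

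**Low-degree estimation.** Schramm & Wein (2022) use the best polynomial estimator as evidence of computational hardness. Recent work relates its error to the Franz–Parisi potential in Gaussian models (Tsirkas et al., 2026), and analyses degree in the observed signs for sparse parities (Schmidhuber & Hastings, 2026). Those results use the structure of a particular observation model. Our upper bounds require only exchangeability and bounded labels.

**Entropy and limited independence.** A space of $m$ unbiased, $2k$-wise independent signs has at least $\sum_{j\le k}\binom mj$ points, and BCH codes nearly attain this (Rao, 1947; Alon et al., 1986). Following Babai (2013), Gavinsky & Pudlák (2016) prove the corresponding bound for min-entropy. Bhangale & Potukuchi (2017) improve the Shannon entropy bound when $k$ is a sufficiently large fraction of $m$. These results concern risk exactly one. Approximate independence does not give such bounds, since very small almost-independent spaces exist (Naor & Naor, 1993). We show that prediction error does, at every risk level. Our lower bounds use the classical BCH construction.

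**Matrix entropy.** Accumulating von Neumann entropy one bit at a time is an idea from Nayak (1999). Quantitative concavity bounds are known in terms of trace distance and fidelity (Kim & Ruskai, 2014; Hirche & Reeb, 2017). We need a gain of order $p\log(1/p)$ from a mixture of small weight $p$, and obtain it from the kernels of the two matrices. The proof uses a standard comparison of quantum Fisher informations (Braunstein & Caves, 1994; Petz, 1996).

## 3 Entropy limits the need for high-order interactions

### 3.1 Episodes and interaction spaces

Put $m=n+1$. An episode is an exchangeable sequence $(X_1,Y_1),\dots,(X_m,Y_m)$ with labels in $[-1,1]$. The last pair is the query. Write $X=X_{1:m}$ and $Y=Y_{1:m}$. All spaces are standard Borel, and $\log$ has base two. Shannon entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$.

Following Anonymous (2026), $\mathcal V_q$ is the closed span in $L^2$ of the functions of $X$ and at most $q$ support labels. Define

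$$R_n(\mathcal V_q)=\inf_{g\in\mathcal V_q}\mathbb E(Y_m-g)^2,\qquad B(m,k)=\sum_{j=0}^k\binom mj .$$

For $q\ge n$ this risk is the Bayes risk $R^\star$. For $q\ge1$, the interaction spectrum is $I_q=R_n(\mathcal V_{q-1})-R_n(\mathcal V_q)$.

A *task family* draws a task $Z$ from a prior and then draws i.i.d. examples given $Z$. Its input law does not depend on $Z$, and its regression function is $f_Z$. The family is *clean* if $Y_i=f_Z(X_i)\in\{-1,1\}$. In that case $\mathsf H(Y\mid X)\le\mathsf H(Z)$.

### 3.2 The Hamming bound

**Theorem 1 (Hamming bound for interaction risks).** *Every exchangeable episode with sign labels satisfies*

$$R_n(\mathcal V_{2k-1})\le\frac{\mathsf H(Y\mid X)}{\log B(m,k)}\qquad(1\le k\le m),\tag{1}$$

$$\sum_{j=1}^kR_n(\mathcal V_{2j-1})\le\frac{\mathsf H(Y\mid X)}{\log(m/k)}\qquad(1\le k\le n).\tag{2}$$

At $k=m$, (1) is the familiar information bound $R^\star\le\mathsf H(Y\mid X)/m$. At risk one, it is the entropy form of Rao's bound.

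Equality holds for perfect codes. Take a full-rank parity-check matrix of a perfect binary code of length $m$ and distance $2k+1$. Use its columns, in random order, as inputs, and label them by a uniform parity. Both sides of (1) then equal one.

The proof considers the monomials $Y^S=\prod_{i\in S}Y_i$ with $|S|\le k$. Suppose a monomial containing $Y_i$ is close to the span of those omitting $Y_i$. Multiplying by its other signs turns this approximation into a predictor of $Y_i$ of order $2k-1$, with the same error. High risk therefore keeps the two groups of monomials apart. Each such separation adds to the entropy of their Gram matrix, and that entropy cannot exceed the entropy of the labels. Appendices A and B give the details.

### 3.3 Noisy labels

Noise can make $\mathsf H(Y\mid X)$ proportional to $n$. The next result replaces it by the information that the labels carry about the task.

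**Theorem 2 (Information bound).** *Consider any exchangeable episode with labels in $[-1,1]$. Let $Z$ be any jointly distributed random variable, indexing functions $f_Z$ into $[-1,1]$, and let $D=\frac1m\sum_i\mathbb E(Y_i-f_Z(X_i))^2$. For $1\le k\le n$,*

$$\sum_{j=1}^k\big(R_n(\mathcal V_{2j-1})-D\big)\le\frac{\mathsf I(Z;Y\mid X)+k}{\log(m/k)}.\tag{3}$$

In a task family, $D$ is the risk of a predictor that knows the task, so $D\le R^\star$. Hence the interaction spectrum of every task family obeys a first-moment constraint:

$$\sum_{q\ge2}\min\{\lfloor q/2\rfloor,k\}\,I_q\le\frac{\mathsf I(Z;Y\mid X)+k}{\log(m/k)}.$$

Theorem 2 also allows $Z$ to be chosen after seeing all the labels. Section 5 uses this freedom.

## 4 The hardest task families

### 4.1 Parity with BCH inputs

Let the inputs be uniform on the field $\mathbb F_{2^s}$, identified with $\mathbb F_2^s$ as a vector space. Define

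$$U_j(a)=(1,a,a^3,\dots,a^{2j-1})\in\mathbb F_2^{1+js},\qquad U_0(a)=1 .$$

Draw a level $J\in\{0,\dots,k\}$ and then a uniform $z\in\mathbb F_2^{1+Js}$. The task is $Z=(J,z)$, and the label of $a$ is $\chi_z(a)=(-1)^{\langle z,U_J(a)\rangle}$.

**Proposition 3 (BCH task families).** *For $1\le j\le k$,*

$$R_n(\mathcal V_{2j})\ge\Pr(J\ge j)\,(1-2^{-s})^n,\qquad \mathsf H(Z)=\mathsf H(J)+1+s\,\mathbb EJ.\tag{4}$$

When $J=k$ always, this is parity of rank $r=1+ks$ with a nonuniform input law. Order $2k$ can then do no better than copy the label of a support equal to the query. At fixed $k$ and fixed risk, it needs $\Theta(2^{r/k})$ supports. Uniform inputs need only $\Theta(2^{r/(2k)})$ (Anonymous, 2026, Theorem 8).

### 4.2 The exact exponent and the possible risk profiles

Let $N_q(h,\epsilon)$ be the least $n$ such that $R_n(\mathcal V_q)\le\epsilon$ for every clean task family with $\mathsf H(Z)\le h$.

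**Theorem 4 (Worst-case support requirement).** *Let $q\ge1$, $k=\lceil q/2\rceil$, $\epsilon\in(0,1)$ and $h\ge3/(1-\epsilon)$. Then*

$$\frac{2^{-1-4/\epsilon}}{h}\;2^{h/(k\epsilon)}\ \le\ N_q(h,\epsilon)\ \le\ k\,2^{h/(k\epsilon)}.\tag{5}$$

*For noisy task families and target risk $D+\epsilon$, the same bounds hold with the upper bound multiplied by $2^{1/\epsilon}$.*

Thus orders $2k-1$ and $2k$ have the same worst-case exponent. Order three halves the additive exponent, order five divides it by three, and so on.

There is also an exact threshold for nontrivial prediction under uniform priors. Fix $q$ and let $n=\lceil2^{\alpha r}\rceil$. If $\alpha>1/k$, then (1) gives risk at most $1/(\alpha k)+o(1)<1$ on every clean family of $2^r$ tasks. If $\alpha<1/k$, Proposition 3 gives uniform priors on $2^r$ tasks whose risk tends to one.

At this scale, (2) is the only constraint on how large the risks can be simultaneously.

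**Theorem 5 (Risk profiles).** *Fix $k\ge1$, $\gamma>0$ and $1\ge\pi_1\ge\dots\ge\pi_k\ge0$. The following are equivalent.*

1. *Some sequence of clean task families, indexed by $n$, has $\mathsf H(Z)\le(\gamma+o(1))\log n$ and $\liminf_nR_n(\mathcal V_{2j})\ge\pi_j$ for all $j\le k$.*
2. *$\pi_1+\dots+\pi_k\le\gamma$.*

## 5 What can be learned without a prior?

The predictors above may depend on the episode law. We now ask for one predictor that works for every distribution. To avoid measurability conventions, we take the input space to be countable.

Given i.i.d. examples from a distribution $P$ with labels in $[-1,1]$, the excess risk of $g$ over a class $\mathcal C$ is

$$\mathbb E(Y_m-g)^2-\inf_{f\in\mathcal C}\mathbb E(Y_m-f(X_m))^2 .$$

**Theorem 6 (Agnostic prediction at bounded order).** *Let $1\le k\le n$. In each case below, there is a predictor, multilinear of degree at most $2k-1$ in the support labels, that meets the stated bound under every $P$.*

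*(a) If $\mathcal C$ is a finite class of functions into $[-1,1]$, the excess risk is at most*
$$\frac{\log|\mathcal C|+k}{k\log(m/k)}.$$

*(b) If $\mathcal C$ is sign-valued with VC dimension $d\ge1$, and $\eta\in(0,1)$, the excess risk is at most*
$$4\eta+\frac{d\log(30/\eta)+k}{k\log(m/k)}.$$

**Corollary 7 (Order–sample trade-off).** *Let $0<\epsilon\le1/2$ and $1\le q\le d/4$. Let $n^\star$ be the least support size at which every class of VC dimension $d$ has an order-$q$ predictor with excess risk at most $\epsilon$ under every $P$. Then*

$$q\,2^{d/(3q)}\ \le\ n^\star\ \le\ q\,(480/\epsilon)^{4d/(q\epsilon)}.$$

In particular, at fixed risk, order $\Theta(d/\log d)$ is necessary and sufficient for a support size polynomial in $d$.

The factor $1/\epsilon$ in the exponent of (5) comes from a nonuniform prior. One might hope that a finite class always admits a bound $C(q,\epsilon)\,|\mathcal C|^{O(1/q)}$, with an exponent independent of $\epsilon$. This is false.

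**Proposition 8 (The exponent must depend on the accuracy).** *Let $1\le\ell\le q$, $s\ge1$ and $n\le2^{s-1}$. There is a class of at most $(8q+1)2^{1+\ell s}$ functions into $[-1,1]$ on which every order-$q$ predictor has excess risk at least $\ell^2/(64q^2)$ under some $P$.*

With $\ell=1$, excess risk below $1/(64q^2)$ requires more than $|\mathcal C|/(36q)$ supports.

## 6 Discussion

The parity calculation of Anonymous (2026) reflects a general law. Once $\log B(n+1,\lceil q/2\rceil)$ is large compared with the entropy of the labels, order $q$ predicts well, whatever the task. The worst case is set by a Hamming ball of radius $\lceil q/2\rceil$, whereas uniform parity is set by a ball of radius $q$. This is the familiar gap between the sphere-packing and random-coding bounds.

Our results concern statistical cost. They do not show that the coefficients of a good predictor can be computed efficiently or found by training. They also leave open the precise dependence on $\epsilon$ when complexity is measured by cardinality or VC dimension. In particular, we do not know whether the obstruction in Proposition 8 has a counterpart with clean sign labels.

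## REFERENCES

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4), 1986.

Anonymous. Learning reusable inference across representations. Under review at ICLR 2027, 2026.

L. Babai. Entropy versus pairwise independence. Manuscript, 2013.

A. Bhangale and A. Potukuchi. A short note on the joint entropy of n/2-wise independence. arXiv:1709.00752, 2017.

S. Braunstein and C. Caves. Statistical distance and the geometry of quantum states. *Physical Review Letters*, 72, 1994.

D. Gavinsky and P. Pudlák. On the joint entropy of d-wise-independent variables. *Commentationes Mathematicae Universitatis Carolinae*, 57(3), 2016.

L. Gurvits. Linear algebraic proofs of VC-dimension based inequalities. In *EuroCOLT*, 1997.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

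D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14, 1994a.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994b.

C. Hirche and D. Reeb. Bounds on information combining with quantum side information. arXiv:1706.09752, 2017.

D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

H. J. Jeon, J. D. Lee, Q. Lei, and B. Van Roy. An information-theoretic analysis of in-context learning. In *ICML*, 2024.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

I. Kim and M. B. Ruskai. Bounds on the concavity of quantum entropy. arXiv:1404.5999, 2014.

G. Lindblad. Completely positive maps and entropy inequalities. *Communications in Mathematical Physics*, 40, 1975.

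J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 22(4), 1993.

I. P. Natanson. *Constructive Function Theory*, volume I. Ungar, 1964.

A. Nayak. Optimal lower bounds for quantum automata and random access codes. In *FOCS*, 1999.

M. Nielsen and I. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.

D. Petz. Monotone metrics on matrix spaces. *Linear Algebra and its Applications*, 244, 1996.

C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *Supplement to the Journal of the Royal Statistical Society*, 9, 1947.

A. Schmidhuber and M. B. Hastings. The Kikuchi hierarchy is sharp for kXOR. arXiv:2607.29672, 2026.

T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50(3), 2022.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

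R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 6, 1997.

K. Tsirkas, L. Wang, and I. Zadik. The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070, 2026.

## A ENTROPY OF MONOMIAL FAMILIES

### A.1 Standard facts

A density matrix is a positive semidefinite matrix of trace one. Its entropy is $\mathsf S(\rho)=-\operatorname{tr}\rho\log\rho$. All our matrices are real and finite-dimensional. We use four facts (Nielsen & Chuang, 2000; Lindblad, 1975).

- **(E1)** For unit vectors $v_y$ and a probability vector $\mu$, $\mathsf S(\sum_y\mu(y)v_yv_y^\top)\le\mathsf H(\mu)$.
- **(E2)** $\mathsf S(\rho)$ is at most the Shannon entropy of the diagonal of $\rho$ in any orthonormal basis.
- **(E3)** On a tensor product, $\mathsf S(\rho)$ is at most the sum of the entropies of the marginals of $\rho$.
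- **(E4)** The relative entropy $\mathsf D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$ does not increase under completely positive trace-preserving maps. This includes the map from a probability vector $\mu$ to the mixture in (E1).

### A.2 A concavity gain from kernels

Write $h_2$ for binary entropy.

**Lemma 9.** *Let $\rho_0,\rho_1$ be density matrices, and let $E_0,E_1$ be the orthogonal projections onto their kernels. Suppose that $\alpha=\operatorname{tr}(\rho_0E_1)$ and $\beta=\operatorname{tr}(\rho_1E_0)$ are both at least $\delta$. For $p\in[0,1]$, the mixture $\rho_p=(1-p)\rho_0+p\rho_1$ satisfies*

$$\mathsf S(\rho_p)\ge(1-p)\mathsf S(\rho_0)+p\,\mathsf S(\rho_1)+\delta\,h_2(p).$$

*Proof.* Restrict to the sum of the two ranges. This preserves $\alpha$, $\beta$ and all entropies, and makes $\rho_p$ invertible for $0<p<1$.

Let $\Delta=\rho_1-\rho_0$ and $\varphi(p)=-\operatorname{tr}\rho_p\ln\rho_p$, so that $\varphi'(p)=-\operatorname{tr}\Delta\ln\rho_p$. Work in an eigenbasis of $\rho_p$, with eigenvalues $\lambda_a$. Differentiating the matrix logarithm gives

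$$-\varphi''(p)=\sum_{a,b}\Delta_{ab}^2\,\frac{\ln\lambda_a-\ln\lambda_b}{\lambda_a-\lambda_b}\ \ge\ \sum_{a,b}\frac{2\Delta_{ab}^2}{\lambda_a+\lambda_b}.$$

The quotient means $1/\lambda_a$ when the eigenvalues agree. The inequality holds because the logarithmic mean is at most the arithmetic mean.

For a symmetric matrix $O$, apply $x^2/c\ge2ox-co^2$ to each term, with $o=O_{ab}$ and $c=(\lambda_a+\lambda_b)/2$. This gives

$$-\varphi''(p)\ge2\operatorname{tr}(O\Delta)-\operatorname{tr}(\rho_pO^2).$$

Choose $O=E_0/p-E_1/(1-p)$. Since $E_0\rho_0=E_1\rho_1=0$, cyclicity of the trace gives $\operatorname{tr}(\rho_pE_0E_1)=\operatorname{tr}(\rho_pE_1E_0)=0$. Hence

$$\operatorname{tr}(O\Delta)=\operatorname{tr}(\rho_pO^2)=\frac\beta p+\frac\alpha{1-p},$$

and so $-\varphi''(p)\ge\delta/(p(1-p))$.

The second derivative of $(\ln2)h_2$ is $-1/(p(1-p))$. Therefore $\mathsf S(\rho_p)-\delta h_2(p)$ is concave on $(0,1)$. It is continuous on $[0,1]$, so it lies above its chord. □

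### A.3 Splitting a family

Let $Y$ be any random vector in $[-1,1]^m$, not necessarily exchangeable. Define

$$R_{i,q}=\min_g\mathbb E\big(Y_i-g(Y_{-i})\big)^2,\qquad\bar R_q=\frac1m\sum_iR_{i,q},$$

where $g$ ranges over multilinear polynomials of degree at most $q$ in the coordinates other than $i$.

Now suppose that $Y$ is sign-valued. Each monomial $Y^S$ is then a unit vector in the finite-dimensional space $L^2(Y)$. For a nonempty family $\mathcal F$ of subsets of $[m]$, let $\rho_{\mathcal F}$ be the average over $S\in\mathcal F$ of the projections onto $Y^S$. Write $\mathsf S(\mathcal F)=\mathsf S(\rho_{\mathcal F})$, and put

$$v_y=|\mathcal F|^{-1/2}(y^S)_{S\in\mathcal F},\qquad M_{\mathcal F}=\mathbb E\,v_Yv_Y^\top.$$

If $A$ maps $c\in\mathbb R^{\mathcal F}$ to $|\mathcal F|^{-1/2}\sum_Sc_SY^S$, then $\rho_{\mathcal F}=AA^*$ and $M_{\mathcal F}=A^*A$. Their nonzero eigenvalues agree. By (E1),

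$$\mathsf S(\mathcal F)=\mathsf S(M_{\mathcal F})\le\mathsf H(Y).\tag{6}$$

**Lemma 10.** *Suppose $|S\triangle T|\le q+1$ for all $S,T\in\mathcal F$. Let $C$ be the indicator vector of a uniform member of $\mathcal F$. Fix distinct coordinates $i_1,\dots,i_t$, and let $\mathcal F'$ consist of the members agreeing with $C$ on them. Then*

$$\mathsf S(\mathcal F)\ge\mathbb E\,\mathsf S(\mathcal F')+\sum_{a=1}^tR_{i_a,q}\;\mathsf H(C_{i_a}\mid C_{i_1},\dots,C_{i_{a-1}}).\tag{7}$$

*Proof.* First take a single coordinate $i$. Split $\mathcal F$ into the sets $\mathcal F_0$ omitting $i$ and the sets $\mathcal F_1$ containing it. If either part is empty, there is nothing to prove.

Otherwise, let $S$ belong to one part and let $T$ range over the other. Then $i\in S\triangle T$. Multiplication by the sign $Y_iY^S$ preserves norms, so for any coefficients $c_T$,

$$\Big\|Y^S-\sum_Tc_TY^T\Big\|_2^2=\Big\|Y_i-\sum_Tc_TY^{(S\triangle T)\setminus\{i\}}\Big\|_2^2\ge R_{i,q}.$$

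Apply Lemma 9 to $\rho_{\mathcal F_0}$ and $\rho_{\mathcal F_1}$, with $p=|\mathcal F_1|/|\mathcal F|$. The numbers $\alpha$ and $\beta$ are the average squared distances from the monomials of one part to the span of the other part. Both are therefore at least $R_{i,q}$. This proves (7) for $t=1$.

Conditionally on $C_i$, the random member is uniform on a subfamily satisfying the same hypothesis. Induction on $t$ completes the proof. □

## B PROOFS OF THE UNIVERSAL BOUNDS

We prove the bounds first for a single random vector, and then condition on the inputs.

### B.1 Hamming balls

Let $Y$ be sign-valued. Apply Lemma 10 with $q=2k-1$ to $\mathcal F=\{S:|S|\le k\}$, revealing all $m$ coordinates.

By the symmetry of $\mathcal F$, the conditional entropies in (7) do not depend on the chosen ordering. They sum to $\log B(m,k)$. Averaging over orderings replaces each $R_{i_a,q}$ by $\bar R_q$. With (6), this gives

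$$\bar R_{2k-1}\log B(m,k)\le\mathsf H(Y).\tag{8}$$

### B.2 Products of blocks

Let $b=\lfloor m/k\rfloor$, so that $b+1>m/k$. Choose disjoint blocks $P_1,\dots,P_k\subseteq[m]$ of size $b$ uniformly at random. Let $\mathcal T_j$ consist of the subsets of $P_1\cup\dots\cup P_j$ with at most one element in each block. In particular, $\mathcal T_0=\{\emptyset\}$.

Two members of $\mathcal T_j$ differ in at most $2j$ places. Apply Lemma 10 with $q=2j-1$, revealing the coordinates of $P_j$. Each resulting subfamily is either $\mathcal T_{j-1}$ or $\{S\cup\{i\}:S\in\mathcal T_{j-1}\}$ for some $i\in P_j$. Since $Y_i^2=1$, all of these have matrix $M_{\mathcal T_{j-1}}$.

Averaging over orderings of $P_j$ gives

$$\mathsf S(\mathcal T_j)\ge\mathsf S(\mathcal T_{j-1})+\frac{\log(b+1)}b\sum_{i\in P_j}R_{i,2j-1}.$$

Sum over $j$ and average over the blocks:

$$\log(b+1)\sum_{j=1}^k\bar R_{2j-1}\le\mathbb E_{\rm blocks}\,\mathsf S(\mathcal T_k)\le\mathsf H(Y).\tag{9}$$

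### B.3 Replacing entropy by information

Let $Z$ be jointly distributed with the sign vector $Y$. Let $f(Z)\in[-1,1]^m$ and $D=\frac1m\sum_i\mathbb E(Y_i-f_i(Z))^2$. We give a second upper bound on $\mathsf S(\mathcal T_k)$.

Fix the blocks. For the family $\mathcal T_k$,

$$v_y=\psi_1(y)\otimes\dots\otimes\psi_k(y),\qquad\psi_j(y)=(b+1)^{-1/2}\big(1,(y_i)_{i\in P_j}\big).$$

Put $M=M_{\mathcal T_k}$ and $M_z=\mathbb E[v_Yv_Y^\top\mid Z=z]$. By (E4),

$$\mathsf S(M)-\mathbb E\,\mathsf S(M_Z)=\mathbb E\,\mathsf D(M_Z\|M)\le\mathsf I(Z;Y).$$

By (E3), $\mathsf S(M_z)\le\sum_j\mathsf S(\sigma_{j,z})$, where $\sigma_{j,z}=\mathbb E[\psi_j(Y)\psi_j(Y)^\top\mid Z=z]$.

Let $u$ be the unit vector in the direction of $\psi_j(f(z))$, and let $\delta=1-u^\top\sigma_{j,z}u$. Then $\delta$ is the conditional mean squared distance from $\psi_j(Y)$ to the line through $u$. That line contains $\psi_j(f(z))$, so

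$$\delta\le\frac1{b+1}\sum_{i\in P_j}\mathbb E\big[(Y_i-f_i(z))^2\mid Z=z\big].$$

The right side averages to at most $D$ over $Z$ and the blocks. Applying (E2) in a basis containing $u$ gives

$$\mathsf S(\sigma_{j,z})\le h_2(\delta)+\delta\log b\le1+\delta\log(b+1).$$

Together these bounds give $\mathbb E_{\rm blocks}\,\mathsf S(\mathcal T_k)\le\mathsf I(Z;Y)+k+kD\log(b+1)$. For $k<m$, the first inequality in (9) now yields

$$\sum_{j=1}^k(\bar R_{2j-1}-D)\le\frac{\mathsf I(Z;Y)+k}{\log(m/k)}.\tag{10}$$

### B.4 Real labels

Given $y\in[-1,1]^m$, let $\tilde y$ have independent sign coordinates with means $y_i$. For multilinear $g$ we have $\mathbb Eg(\tilde y_{-i})=g(y_{-i})$. Independence and Jensen's inequality give

$$\mathbb E\big(\tilde y_i-g(\tilde y_{-i})\big)^2\ge\big(y_i-g(y_{-i})\big)^2+1-y_i^2,\tag{11}$$

with equality when $g$ is constant.

Round a random $Y\in[-1,1]^m$ in this way, using fresh randomness, and put $w=\frac1m\sum_i\mathbb E(1-Y_i^2)$. Each $\bar R_q$ increases by at least $w$, while $D$ increases by exactly $w$. The mutual information with $Z$ does not increase. Hence (10) also holds for $Y\in[-1,1]^m$.

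### B.5 Proofs of Theorems 1 and 2

Write $R_{i,q}(X)$ for the residual under the conditional law of $Y$ given $X$. Conditional least squares, computed with a pseudoinverse, attains $R_{m,q}(X)$ with coefficients measurable in $X$.

This predictor has second moment at most one. It is the $L^2$ limit of its restrictions to the events on which its coefficients are bounded, so it belongs to $\mathcal V_q$. By exchangeability,

$$R_n(\mathcal V_q)\le\mathbb E\,R_{m,q}(X)=\mathbb E\,\bar R_q(X).$$

Apply (8), (9) and (10) conditionally on $X$ and take expectations. This gives (1), (2) and (3). □

## C PROOFS FOR THE HARDEST FAMILIES

### C.1 Proof of Proposition 3

We recall why any $2j+1$ vectors $U_j(a)$ with distinct $a$ are linearly independent. Suppose they sum to zero over a nonempty set $A$ with $|A|\le2j+1$. Then $\sum_{a\in A}a^t=0$ for $t=0$ and for odd $t<2j$, where $0^0=1$. Squaring in characteristic two extends this to all $0\le t\le2j$. This contradicts the invertibility of the Vandermonde matrix of $A$.

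Let $F$ be the event that the query input differs from every support input. It has probability $(1-2^{-s})^n$. Repeated support inputs cancel in pairs, so on $F$,

$$U_j(X_m)\ne\sum_{i\in S}U_j(X_i)\qquad\text{for all }S\subseteq[n]\text{ with }|S|\le2j.\tag{12}$$

Let $G=F\cap\{J\ge j\}$. On $G$, (12) and the uniformity of $z$ give $\mathbb E[Y_mY^S\mid X,J]=0$ for $|S|\le2j$. Every function of at most $2j$ signs is a combination of such monomials. Hence $\mathbf 1_GY_m$ is orthogonal to $\mathcal V_{2j}$. For $g\in\mathcal V_{2j}$,

$$\mathbb E(Y_m-g)^2\ge\mathbb E\,\mathbf 1_G(Y_m-g)^2=\Pr(G)+\mathbb E\,\mathbf 1_Gg^2\ge\Pr(G).$$

The entropy formula is the chain rule. □

### C.2 Proof of Theorem 4

Take $m=\lceil k2^{h/(k\epsilon)}\rceil$. Since $B(m,k)\ge(m/k)^k$ and $2k-1\le q$, (1) gives $R_n(\mathcal V_q)\le\epsilon$. This proves the upper bound.

For noisy families, (3) and monotonicity in the order give

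$$R_n(\mathcal V_q)-D\le\frac{h+k}{k\log(m/k)}.$$

So $m=\lceil k2^{(h/k+1)/\epsilon}\rceil$ suffices.

For the lower bound, put $\pi=\epsilon(1+2/h)$, which is at most one. Let $s=\lfloor(h-2)/(k\pi)\rfloor$. Since $(h-2)/(h+2)\ge1-4/h$,

$$s\ge\frac h{k\epsilon}-\frac4\epsilon-1.$$

It therefore suffices to show that $N_q(h,\epsilon)\ge2^s/h$. If $s=0$, this holds because a uniformly random constant label has risk one without supports.

If $s\ge1$, use Proposition 3 with $\Pr(J=k)=\pi$ and $\Pr(J=0)=1-\pi$. Then $\mathsf H(Z)\le2+sk\pi\le h$. For every $n\le2^s/h$,

$$R_n(\mathcal V_q)\ge R_n(\mathcal V_{2k})\ge\epsilon(1+2/h)(1-1/h)>\epsilon,$$

since $h>2$. Clean families have $D=0$, so this lower bound also applies to the noisy problem. □

### C.3 Proof of Theorem 5

The first statement implies the second by (2), since $R_n(\mathcal V_{2j})\le R_n(\mathcal V_{2j-1})$.

Conversely, use Proposition 3 with $\Pr(J\ge j)=\pi_j$ and $s=\lceil\log(n\log n)\rceil$. Then $(1-2^{-s})^n\to1$. Since $\mathbb EJ=\sum_j\pi_j\le\gamma$, the entropy is at most $\gamma\log n+O(\log\log n)$. □

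## D PROOFS FOR PREDICTION WITHOUT A PRIOR

### D.1 Proof of Theorem 6

**A guarantee for every label vector.** Fix a finite nonempty set $\mathcal N\subset[-1,1]^m$. Consider tuples $g=(g_1,\dots,g_m)$, where $g_i$ is multilinear of degree at most $2k-1$ in $y_{-i}$. Define

$$L(g,y)=\frac1m\sum_i\big(y_i-g_i(y_{-i})\big)^2-\min_{f\in\mathcal N}\frac1m\sum_i(y_i-f_i)^2,\qquad\tau=\frac{\log|\mathcal N|+k}{k\log(m/k)}.$$

Let $Y$ have any law $\mu$ on $\{-1,1\}^m$, and let $Z$ be a nearest member of $\mathcal N$ to $Y$. Then $\mathsf I(Z;Y)\le\log|\mathcal N|$. By (10) and monotonicity in the order, $\inf_g\mathbb E_\mu L(g,Y)\le\tau$.

This expectation is continuous and convex in the coefficients of $g$. It is affine in $\mu$, which ranges over a compact simplex. The minimax theorem (Sion, 1958) therefore gives

$$\inf_g\max_{y\in\{-1,1\}^m}L(g,y)\le\tau.$$

By Parseval's identity on the uniform cube, the maximum tends to infinity with the coefficients. So some $g$ attains the infimum.

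For real $y$, (11) and the inequality $\mathbb E\min\le\min\mathbb E$ give $L(g,y)\le\mathbb EL(g,\tilde y)$. Thus $L(g,y)\le\tau$ on all of $[-1,1]^m$.

**Choosing the comparison set.** Fix an input tuple $x$. In case (a), let $\mathcal N$ be the restriction of $\mathcal C$ to $x$.

In case (b), we use the theorem of Haussler (1995): a subset of the cube with VC dimension at most $d$ has an $\eta$-cover, in normalised Hamming distance, of size at most $e(d+1)(2e/\eta)^d$. This is at most $(30/\eta)^d$. Let $\mathcal N$ be such a cover of the restriction of $\mathcal C$. Changing one predicted sign changes its squared loss by at most four. Passing to the cover therefore adds at most $4\eta$ to the best average loss.

Let $g^x$ be the tuple obtained for this $\mathcal N$.

**Symmetrisation.** We finish with the leave-one-out argument of Haussler et al. (1994b). Permute the $m$ inputs uniformly at random to obtain a tuple $x$. If the query lands in position $i$, apply $g_i^x$ to the correspondingly permuted support labels.

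By exchangeability, the risk of this rule is $\mathbb E\frac1m\sum_i(Y_i-g_i^X(Y_{-i}))^2$. This is at most

$$\mathbb E\inf_{f\in\mathcal C}\frac1m\sum_i(Y_i-f(X_i))^2$$

plus the claimed bound. The displayed quantity is at most $\inf_{f\in\mathcal C}\mathbb E(Y_m-f(X_m))^2$.

Finally, average the prediction over all permutations. This makes the rule deterministic, preserves the degree bound, and cannot increase the squared risk. □

### D.2 Proof of Corollary 7

Apply Theorem 6(b) with $k=\lceil q/2\rceil$ and $\eta=\epsilon/8$. Since $k\le d$, it suffices that

$$\log(m/k)\ge\frac{2d}{k\epsilon}\log\frac{480}\epsilon.$$

The upper bound follows from $q/2\le k\le q$.

For the lower bound, take the parities on $\mathbb F_2^d$, which have VC dimension $d$. With a uniform task and uniform inputs, $R_n(\mathcal V_q)\ge1-B(n,q)2^{-d}$ (Anonymous, 2026, Theorem 8). Risk at most $1/2$ thus requires $B(n,q)\ge2^{d-1}$, and in particular $n\ge d-1\ge q$. Using $B(n,q)\le(en/q)^q$ and $d/q\ge4$,

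$$\log(n/q)\ge d/q-1-\log e\ge d/(3q).\qquad\square$$

### D.3 Proof of Proposition 8

Use the characters $\chi_z$ of Section 4.1 at level $\ell$. Let $\mathcal C$ consist of the functions $t\chi_z$, where $t\in[-1,1]$ is a multiple of $1/(4q)$.

For any $t\in[-1,1]$, let $P_{t,z}$ have uniform inputs and sign labels with conditional mean $t\chi_z$. The best member of $\mathcal C$ has risk within $1/(64q^2)$ of the risk of $t\chi_z$.

Fix an order-$q$ predictor $g$ and draw $z$ uniformly. The event $F$ of Appendix C.1 has probability at least $1-n2^{-s}\ge1/2$. Define

$$Q(t)=t-\mathbb E_t\big[g\,\chi_z(X_m)\mid F\big].$$

A monomial $Y^S$ in $g$ contributes a multiple of $t^{|S|}$. By (12), this contribution vanishes when $|S|\le2\ell$. Hence $Q(t)=t+\sum_{j=2\ell+1}^qc_jt^j$.

Let $\delta=\max_{[-1,1]}|Q|$. V. Markov's coefficient inequality states that a polynomial of degree at most $q$, bounded by $\delta$ on $[-1,1]$, has $j$th coefficient at most $\delta q^j/j!$ in absolute value (see Natanson, 1964). At $t_0=\ell/(2q)$, the bound $j!\ge(j/e)^j$ gives

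$$|Q(t_0)-t_0|\le\delta\sum_{j\ge2\ell+1}\frac{(\ell/2)^j}{j!}\le\delta\sum_{j\ge3}(e/4)^j\le\delta.$$

Thus $t_0\le2\delta$, that is, $\delta\ge\ell/(4q)$.

Choose $t$ with $|Q(t)|=\delta$. By Jensen's inequality,

$$\mathbb E_t\big(g-t\chi_z(X_m)\big)^2\ge\Pr(F)\,Q(t)^2\ge\frac{\ell^2}{32q^2}.$$

The same bound holds for at least one fixed $z$. Under that $P_{t,z}$, the excess risk over $\mathcal C$ is at least $\ell^2/(32q^2)-1/(64q^2)\ge\ell^2/(64q^2)$. □
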